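# Sharp Convergence Rates of a Decomposition Algorithm for Multiclass Kernel-based Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the convergence rate of Niu and Yuan's decomposition method for Crammer and Singer's multiclass model. The method selects the samples with the largest duality gaps. Let $d$ be the number of samples at which strict complementarity fails. For every positive semidefinite kernel and every working set size, accuracy $\epsilon$ is reached in $O(\log^{d+1}(1/\epsilon))$ iterations. In particular, the convergence is linear if $d=0$. For every $d$ and every number of classes $m\ge3$, the exponent $d+1$ is attained on a fixed strongly convex problem with working sets of size one. With two classes and the same working set size, the exponent is at most two. A polylogarithmic bound is also proved for inexact subproblem solutions.

## 1 Introduction

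Consider $l$ training samples $(\mathbf x_i,y_i)$ with labels $y_i\in\{1,\dots,m\}$. The model of Crammer and Singer [4] builds a kernel classifier for all $m$ classes from one convex quadratic program, which has a block of $m$ variables for each sample. A decomposition method solves this program by optimizing a few blocks at a time.

Niu and Yuan [12] proposed to rank the blocks by the decrease that a linearization of the objective predicts. Their main result [12, Theorem 2.3] is that every accumulation point of the iterates is optimal. It gives no rate and does not assert that the iterates converge.

Linear rates are known for other selection rules. Luo and Tseng [11] and Tseng and Yun [15] derived them from error bounds, for cyclic rules and for Gauss–Southwell rules based on projected steps or quadratic models. Lin [10] treated the binary SVM with a positive definite kernel and a nondegenerate solution. Wang and Lin [16] proved a global linear rate for cyclic coordinate descent on the SVM dual, and Gladin and Ibodova [6] sharpened its constant. Bomze, Rinaldi and Zeffiro [3] obtained linear rates on product domains when the block is chosen by comparing trial updates. None of these results covers the rule of [12].

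The score in [12] is now known as the block duality gap, or block Frank–Wolfe gap [9]. Osokin et al. [13] and Perekrestenko, Cevher and Jaggi [14] analyzed sampling in proportion to such gaps. The closest work is that of Dünner, Parnell and Jaggi [5], who select the coordinates with the largest gaps and solve the subproblem to a fixed relative accuracy. Their linear rate requires a strongly convex separable term, which hinge losses do not provide. For hinge losses the bounds for gap-based selection in [5, 13, 14] are of order $1/\epsilon$ iterations, and we know of no better published bound for the rule of [12].

We show that the true dependence on $\epsilon$ is polylogarithmic and is governed by the number $d$ of degenerate samples. The method needs $O(\log^{d+1}(1/\epsilon))$ iterations (Theorem 3.6). For every $d$ and every $m\ge3$ there is a problem on which it needs $\Omega(\log^{d+1}(1/\epsilon))$ iterations (Theorem 4.5). The reason is that the gap hardly registers a move that takes mass from a variable tending to zero. With three classes, a selected block can make such a move on a much larger scale than its gap, and each degenerate sample can then add a nested loop to the iteration.

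Section 2 fixes the algorithm and the notation. The upper bound is proved in Section 3 and the matching lower bound in Section 4. Section 5 shows that two classes behave differently, and Section 6 concludes.

## 2 The Decomposition Algorithm

Let $\beta>0$ and let the kernel matrix $K$ be positive semidefinite. The training problem is

$$
\min_\alpha\ f(\alpha)=\frac12\sum_{i,j=1}^lK_{i,j}\alpha_i^T\alpha_j-\beta\sum_{i=1}^l\alpha_{i,y_i}
\quad\text{s.t.}\quad \alpha_i^T\bar1=0,\ \ \alpha_i\le e_{y_i}\ \ \forall i. \tag{2.1}
$$

Here $\alpha_i\in\mathbb R^m$, $e_r$ is the $r$th unit vector and $\bar 1$ is the vector of ones. We write $\mathcal A$ for the feasible set and $\mathcal A^*$ for the optimal set. Feasibility means that each $z_i=e_{y_i}-\alpha_i$ lies in the unit simplex. Unmarked norms are Euclidean or Frobenius norms.

Factor $K_{i,j}=\phi_i^T\phi_j$ and put $W(\alpha)=\sum_i\alpha_i\phi_i^T$. The gradient of $f$ has blocks $F_i(\alpha)=W(\alpha)\phi_i-\beta e_{y_i}$, and

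$$
f(\alpha')-f(\alpha)=\langle F(\alpha),\alpha'-\alpha\rangle+\tfrac12\|W(\alpha')-W(\alpha)\|^2. \tag{2.2}
$$

### 2.1 The Framework and the Selection Rule

The gap of sample $i$ and the largest gap are

$$
\gamma_i(\alpha)=\sum_{r=1}^m z_{i,r}\Big(\max_sF_{i,s}(\alpha)-F_{i,r}(\alpha)\Big),\qquad \gamma(\alpha)=\max_i\gamma_i(\alpha). \tag{2.3}
$$

In the notation of [12], $\gamma_i=-\ell_i$ and $\gamma=\|\ell\|_\infty$.

For a set $S$ of samples, the *$S$-subproblem at $\alpha$* minimizes $f$ over the feasible points that agree with $\alpha$ outside $S$. Such a point solves it exactly when $\gamma_i=0$ there for all $i\in S$. Let $h_S(\alpha)$ be $f(\alpha)$ minus the optimal value of this subproblem. We abbreviate $h_{\{i\}}$ to $h_i$ and put $h=f-\min_{\mathcal A}f$. A superscript $(k)$ denotes evaluation at the iterate $\alpha^{(k)}$, and $\Delta_k=f^{(k)}-f^{(k+1)}$.

**Algorithm 1** Gap-based Decomposition

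> **Step 0. Initialization.** Choose $\alpha^{(0)}\in\mathcal A$ and $\theta\in(0,1]$. Set $k=0$.
>
> **Step 1. Selection.** Stop if $\gamma^{(k)}=0$. Otherwise choose a working set $\mathcal B^{(k)}$ that contains an index $i$ with $\gamma_i^{(k)}=\gamma^{(k)}$.
>
> **Step 2. Update.** Find $\alpha^{(k+1)}\in\mathcal A$ that agrees with $\alpha^{(k)}$ outside $\mathcal B^{(k)}$ and satisfies $\Delta_k\ge\theta\,h_{\mathcal B^{(k)}}(\alpha^{(k)})$. Increase $k$ and return to Step 1.

The analysis in [12] concerns exact solutions, that is, $\theta=1$. The relative accuracy $\theta$ is taken from [5].

Step 1 includes both rules of [12]. The *basic rule* [12, Algorithm 2] takes the $n_{\mathcal B}$ largest gaps. The *practical rule* [12, Algorithm 4] takes the $n_N\ge1$ largest gaps and fills the remaining places from the previous working set, giving first preference to indices with $0<\alpha_{i,y_i}<1$. An arbitrary initial working set, as allowed in [12], costs one more iteration.

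Fix $M\ge1$ that bounds all $K_{i,i}$ and bounds $\gamma$, $h$ and $\|W\|$ on $\mathcal A$. Moving $z_i$ a fraction $t$ of the way to a vertex that maximizes $F_{i,r}$ lowers $f$ by at least $t\gamma_i-Mt^2$. As in [12, Lemma 2.2], the choice $t=\gamma_i/(4M)\cdot2$ gives $h_i\ge\gamma_i^2/(4M)$. Convexity gives $h\le\sum_i\gamma_i$. Hence

$$
\frac{\gamma^2}{4M}\le h\le l\gamma,\qquad
\Delta_k\ge\frac{\theta(\gamma^{(k)})^2}{4M}\ge\frac{\theta(h^{(k)})^2}{4Ml^2}. \tag{2.4}
$$

### 2.2 Degenerate Samples

By (2.2), all optimal solutions have the same $W$, and therefore the same gradient $F^*$. Define

$$
T_i=\{r:F^*_{i,r}=\max_sF^*_{i,s}\}.
$$

Sample $i$ is *clean* at $\alpha$ if $z_{i,r}=0$ for all $r\notin T_i$. At an optimal solution all samples are clean.

Sample $i$ is *degenerate at* $\alpha^*\in\mathcal A^*$ if $z^*_{i,r}=0$ for some $r\in T_i$. This is the failure of strict complementarity in block $i$. Let $d(\alpha^*)$ be the number of such samples. A sample is *degenerate* if it is degenerate at some optimal solution, and $d$ is the number of degenerate samples.

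## 3 The Rate of Convergence

### 3.1 Estimates for Arbitrary Working Sets

The lemmas of this subsection use only Step 2 and the fact that working sets are nonempty.

We need Hoffman's bound [8]. For matrices $P,Q$ there is a constant $H$, independent of $p$ and $q$, with the following property: if the set $\{\xi:P\xi\le p,\ Q\xi=q\}$ is nonempty, then every $\alpha$ with $P\alpha\le p$ lies within distance $H\|Q\alpha-q\|$ of it. Deriving quadratic growth from this bound is standard [2, 16]. We repeat the argument because one constant must serve all subproblems.

**Lemma 3.1.** *There is $\kappa\ge1$ such that, for every $S$ and every $\alpha\in\mathcal A$, the solution $\bar\alpha$ of the $S$-subproblem nearest to $\alpha$ satisfies*

$$
\|W(\alpha)-W(\bar\alpha)\|^2\le2h_S(\alpha),\qquad
\|\alpha-\bar\alpha\|^2\le\kappa h_S(\alpha),\qquad
h_S(\alpha)\le\kappa\sum_{i\in S}h_i(\alpha).
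$$

*Proof.* Optimality gives $\langle F(\bar\alpha),\alpha-\bar\alpha\rangle\ge0$, so the first inequality follows from (2.2).

Write $f=\frac12\|W\|^2-\lambda$ with $\lambda$ linear. The same argument shows that all solutions of the subproblem share $W$. They are therefore exactly its feasible points $\xi$ with $W(\xi)=W(\bar\alpha)$ and $\lambda(\xi)=\lambda(\bar\alpha)$. The coefficient matrices of this system depend only on $S$. Moreover,

$$
|\lambda(\alpha)-\lambda(\bar\alpha)|\le h_S+M\|W(\alpha)-W(\bar\alpha)\|\le(\sqrt M+\sqrt2M)\sqrt{h_S}.
$$

There are finitely many sets $S$, so Hoffman's bound gives $\|\alpha-\bar\alpha\|^2\le\kappa_1h_S$ with a single constant $\kappa_1\ge1$.

Put $v=\bar\alpha-\alpha$. Convexity gives $-\langle F(\alpha),v\rangle\ge h_S$. Testing the move $tv_i$ in each block separately, with $t=1/(M\kappa_1)$, we obtain

$$
\sum_{i\in S}h_i\ge th_S-\tfrac12Mt^2\|v\|^2\ge\frac{h_S}{2M\kappa_1}.
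$$

Take $\kappa=2M\kappa_1$. □

An interval $I=[a,b)$ of iterations *touches* sample $i$ if $i\in\mathcal B^{(k)}$ for some $k\in I$. Put

$$
D(I)=\sum_{k\in I}\Delta_k,\qquad L(I)=\sum_{k\in I}\sqrt{\Delta_k}.
$$

**Lemma 3.2.** *If $I=[a,b)$ touches $i$, then $h_i^{(a)}\le8L(I)^2/\theta$.*

*Proof.* The points $\alpha^{(k)}$ and $\alpha^{(k+1)}$ have the same $\mathcal B^{(k)}$-subproblem. The first inequality of Lemma 3.1, applied to both, gives $\|W^{(k+1)}-W^{(k)}\|\le\sqrt{8\Delta_k/\theta}$.

Let $t$ be the first iteration of $I$ that touches $i$. Then $\alpha_i^{(t)}=\alpha_i^{(a)}$ and $h_i^{(t)}\le\Delta_t/\theta$. Let $v$ be an optimal move of block $i$ at $\alpha^{(a)}$. Since

$$
v^T(F_i^{(t)}-F_i^{(a)})=v^T(W^{(t)}-W^{(a)})\phi_i\le\|W^{(t)}-W^{(a)}\|^2+\tfrac14K_{i,i}\|v\|^2,
$$

we have

$$
h_i^{(a)}\le-v^TF_i^{(t)}-\tfrac14K_{i,i}\|v\|^2+\|W^{(t)}-W^{(a)}\|^2.
$$

The first two terms equal twice the decrease produced by the feasible move $v/2$ at $\alpha^{(t)}$. Therefore

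$$
h_i^{(a)}\le\frac{2\Delta_t+8L([a,t))^2}{\theta}\le\frac{8L(I)^2}{\theta}. \qquad\square
$$

The next lemma is an analogue of the theorem of Güntürk and Thao [7] on unrestricted products of projections onto subspaces; see also [1]. The induction on the number of indices used in an interval follows their idea.

**Lemma 3.3.** *There is a constant $A$, depending only on the problem and $\theta$, such that $L(I)\le A\sqrt{D(I)}$ for every interval $I$.*

*Proof.* We find a constant $A_s$ for intervals that touch at most $s$ samples, starting from $A_0=0$.

Let $I=[a,b)$ touch exactly the set $S$, with $\#S=s\ge1$. Cut $I$ from the left into rounds $I_0,\dots,I_J$, closing a round as soon as it has touched all of $S$. Only the last round can be incomplete. A round without its last iteration touches at most $s-1$ samples, so $L(I_j)\le(A_{s-1}+1)\sqrt{D(I_j)}$.

Let $k_j$ be the first iteration of $I_j$, and put $R_j=f^{(k_j)}-f^{(b)}$. Only blocks in $S$ change during $I$. For $j<J$, Lemmas 3.1 and 3.2 therefore give

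$$
R_j\le h_S^{(k_j)}\le E\,D(I_j),\qquad E=8\kappa l(A_{s-1}+1)^2/\theta.
$$

Thus $R_{j+1}=R_j-D(I_j)\le(1-1/E)R_j$, and $D(I_j)\le R_j\le(1-1/E)^jD(I)$ for all $j\le J$. Summing the square roots, we can take

$$
A_s=\frac{A_{s-1}+1}{1-\sqrt{1-1/E}}.
$$

Finally set $A=A_l$. □

We now count iterations. Samples whose possible progress is always dominated by the actual progress cost one logarithm altogether. Every other sample costs at most one more.

**Lemma 3.4.** *Let $U$ be a set of samples, $\Gamma>0$ and $0<\epsilon\le1/2$. Suppose that $I$ touches at most $s$ samples outside $U$, and that for all $k\in I$*

$$
\Delta_k\ge\epsilon\qquad\text{and}\qquad h_i^{(k)}\le\Gamma\Delta_k\quad\forall i\in U.
$$

*Then $\#I\le C\log^{s+1}(1/\epsilon)$, where $C$ depends only on the problem, $\theta$, $\Gamma$ and $s$. If $U=\emptyset$, the exponent can be lowered to $s$.*

*Proof.* Let $S$ be the set of samples outside $U$ that $I$ touches. Cut $I$ into rounds $I_0,\dots,I_J$ with respect to $S$ as above. If $S=\emptyset$, each round is a single iteration.

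At the start of a complete round $I_j$, the hypothesis gives $h_i\le\Gamma D(I_j)$ for $i\in U$. Lemmas 3.2 and 3.3 give $h_i\le8A^2D(I_j)/\theta$ for $i\in S$. With $R_j$ as before, Lemma 3.1 yields

$$
R_j\le h_{U\cup S}^{(k_j)}\le E\,D(I_j),\qquad E=\kappa l(\Gamma+8A^2/\theta).
$$

Hence $\epsilon\le R_J\le(1-1/E)^JM$, and there are at most $X=1+E\log(M/\epsilon)$ rounds.

Let $N_s$ be the largest possible value of $\#I$. Then $N_0\le X$, and $N_0=0$ if $U=\emptyset$. Removing the last iteration from each round gives $N_s\le X(N_{s-1}+1)$. Both assertions follow by induction. □

### 3.2 Convergence Rate Proof

**Lemma 3.5.** *There are $\bar h>0$ and $\Gamma_0>0$ such that the following hold whenever $h(\alpha)\le\bar h$.*

*(a) Every maximizer of $r\mapsto F_{i,r}(\alpha)$ lies in $T_i$. In particular, a sample with $\gamma_i(\alpha)=0$ is clean.*

*(b) Every clean nondegenerate sample satisfies $h_i(\alpha)\le\Gamma_0\gamma_i(\alpha)^2$.*

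*Proof.* Since $\mathcal A^*$ is compact, there is $\sigma>0$ such that $z^*_{i,r}\ge2\sigma$ for all optimal solutions, all nondegenerate $i$ and all $r\in T_i$. By Lemma 3.1, $\operatorname{dist}(\alpha,\mathcal A^*)^2\le\kappa h(\alpha)$. So for small $\bar h$, part (a) holds and these entries satisfy $z_{i,r}\ge\sigma$.

Let $i$ be clean and nondegenerate. For every $z'$ in the simplex,

$$
F_i^T(z'-z_i)=\sum_r\big(\max_sF_{i,s}-F_{i,r}\big)(z_{i,r}-z'_r)\le\frac{\gamma_i}{\sigma}\|z'-z_i\|,
$$

because the terms with $r\notin T_i$ are nonpositive. Replacing $z_i$ by $z'$ lowers $f$ by $F_i^T(z'-z_i)-\frac12K_{i,i}\|z'-z_i\|^2$. If $K_{i,i}>0$, it follows that $h_i\le\gamma_i^2/(2\sigma^2K_{i,i})$. If $K_{i,i}=0$, then $F_i\equiv F_i^*$, and $h_i=0$ because $i$ is clean. □

To obtain convergence of the whole sequence, we prevent the subproblem solver from wandering among multiple solutions. The condition is that, for some $\omega>0$,

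$$
\|\alpha^{(k+1)}-\alpha^{(k)}\|^2\le\omega\Delta_k\quad\forall k. \tag{3.1}
$$

For $\theta=1$, Lemma 3.1 gives (3.1) if the solver returns the solution nearest to $\alpha^{(k)}$. In particular, (3.1) then holds automatically when the subproblems have unique solutions, for example when $K$ is positive definite.

**Theorem 3.6.** *Let $K$ be positive semidefinite. Put $\nu=\min\{d+1,l\}$ if $\theta=1$, and $\nu=l$ otherwise. There are $C,\mu>0$, depending only on the problem and $\theta$, such that every run of Algorithm 1 satisfies*

$$
h^{(k)}+\gamma^{(k)}+\operatorname{dist}(\alpha^{(k)},\mathcal A^*)\le C\exp(-\mu k^{1/\nu}). \tag{3.2}
$$

*If the run is infinite and (3.1) holds, then the whole sequence converges to some $\bar\alpha\in\mathcal A^*$, and*

$$
\|\alpha^{(k)}-\bar\alpha\|\le A\sqrt{\omega h^{(k)}}. \tag{3.3}
$$

*If in addition $\theta=1$, then (3.2) holds with $\nu=d(\bar\alpha)+1$ and constants that depend on the run.*

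*Proof.* Let $0<\epsilon\le1/2$ and suppose that $h^{(k)}\ge\epsilon$. By (2.4), $\Delta_t\ge\theta\epsilon^2/(4Ml^2)$ for all $t<k$. Lemma 3.4 with $U=\emptyset$ gives $k=O(\log^l(1/\epsilon))$.

Now let $\theta=1$, and let $k_0$ be the first index with $h^{(k_0)}\le\bar h$. By (2.4), $k_0\le4M^2l^2/\bar h^2$. For $t\ge k_0$, every sample in $\mathcal B^{(t)}$ has gap zero at $\alpha^{(t+1)}$, so it is clean there by Lemma 3.5(a). From $k_0$ on, clean samples therefore stay clean, and at most $l$ iterations touch a sample that is not clean.

Remove these iterations from $[k_0,k)$. At most $l+1$ intervals remain. On each of them the set of clean samples is constant, and only clean samples are touched. Fix one such interval, and let $U$ consist of its clean nondegenerate samples. The interval touches at most $d$ samples outside $U$. By Lemma 3.5(b) and (2.4), every iteration $t$ in it satisfies

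$$
h_i^{(t)}\le\Gamma_0(\gamma^{(t)})^2\le4M\Gamma_0\Delta_t\quad\forall i\in U.
$$

Lemma 3.4 bounds the length of the interval by $O(\log^{d+1}(1/\epsilon))$. Hence $k=O(\log^{d+1}(1/\epsilon))$.

In all cases we have $k\le C'\log^\nu(1/\epsilon)$, with $C'$ independent of the run. If $h^{(k)}>0$, take $\epsilon=\min\{h^{(k)},1/2\}$ to obtain the bound on $h^{(k)}$. The rest of (3.2) follows from $\gamma^2\le4Mh$ and $\operatorname{dist}(\alpha,\mathcal A^*)^2\le\kappa h$.

Under (3.1), Lemma 3.3 gives, for all $b>k$,

$$
\|\alpha^{(b)}-\alpha^{(k)}\|\le A\sqrt{\omega(f^{(k)}-f^{(b)})}. \tag{3.4}
$$

So the sequence is Cauchy. Its limit is optimal by (3.2), and letting $b\to\infty$ proves (3.3).

For the last assertion, consider the samples that are not degenerate at $\bar\alpha$. Their entries $z_{i,r}^{(t)}$ with $r\in T_i$ are eventually bounded below by some $\sigma>0$. This lower bound is the only use of nondegeneracy in Lemma 3.5(b). After increasing $k_0$, the same count applies with $d(\bar\alpha)$ in place of $d$. □

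**Corollary 3.7.** *With either selection rule of [12], any $n_{\mathcal B}\ge1$ and exact subproblem solutions, the test $\|\ell^{(k)}\|_\infty\le\epsilon$ is met within $O(\log^{d+1}(1/\epsilon))$ iterations, uniformly in the starting point. If $d=0$, the convergence is globally R-linear.*

## 4 Sharpness of the Exponent

Fix $d\ge0$, $m\ge3$ and $\beta>0$. Until Corollary 4.6, the algorithm uses exact solutions and the basic rule with $n_{\mathcal B}=1$. Ties are broken arbitrarily.

### 4.1 Prescribing the Optimal Solution

The linear term of (2.1) has a rigid form. The following lemma shows that extra samples let us prescribe the optimal solution anyway.

**Lemma 4.1.** *Let finitely many samples be given, with linearly independent features $\phi_i$, labels $y_i$, points $z_i^*$ of the simplex and sets $T_i\supseteq\operatorname{supp}z_i^*$. Further samples can be added so that $K$ is positive definite, the optimal solution of (2.1) has the prescribed $z_i^*$ and $T_i$, and $\#T_i=1$ for every added sample.*

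*Proof.* For $r=2,\dots,m$, add a sample with label $1$, $z^*=e_r$ and $T=\{r\}$. Its feature is a unit vector $\psi_r$ orthogonal to all earlier features. Call the samples present so far the core, and let $\mathcal E$ be the span of their features. Define a linear map $W_0$ on $\mathcal E$ by

$$
W_0\phi_i=\beta\big(I-\tfrac1m\bar1\bar1^T\big)\Big(e_{y_i}+\sum_{r\in T_i}e_r\Big).
$$

With $\alpha_i^*=e_{y_i}-z_i^*$, the map $W_0-\sum_{\text{core}}\alpha_i^*\phi_i^T$ takes values orthogonal to $\bar1$. It therefore equals $\sum_{r=2}^m(e_1-e_r)\chi_r^T$ for some $\chi_r\in\mathcal E$.

For each $r$, add two groups of $N$ samples:

- the first has label $1$, $z^*=e_r$ and features $\psi_r+\chi_r/(2N)+\xi/N$;
- the second has label $r$, $z^*=e_1$ and features $\psi_r-\chi_r/(2N)+\xi/N$.

Each of these samples has its own unit vector $\xi$, orthogonal to $\mathcal E$ and to the other vectors $\xi$. All features are then linearly independent.

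On $\mathcal E$, the two groups contribute $(e_1-e_r)\chi_r^T$ to $W(\alpha^*)$. Hence $W(\alpha^*)=W_0$ on $\mathcal E$. Up to multiples of $\bar1$, the gradient block at $\alpha^*$ is thus $\beta\sum_{r\in T_i}e_r$ for a core sample, $\beta e_r+O(1/N)$ in the first group, and $\beta e_1+O(1/N)$ in the second. For large $N$ all gaps vanish and the sets $T_i$ are as claimed. □

### 4.2 Construction of the Problem

Only classes $1,2,3$ will move. Let $V$ be the plane of vectors supported on these classes with sum zero. Let $\Pi_r$ be the orthogonal projection of $V$ onto the line where the $r$th entry vanishes. Then $\Pi_1+\Pi_2+\Pi_3=\frac32I$. For $j\ge0$ define

$$
\begin{array}{llll}
r_j=1,&v_j=(2,-1,-1),&u_j=(0,-3,3)&\text{if $j$ is even},\\
r_j=2,&v_j=(-1,2,-1),&u_j=(-3,0,3)&\text{if $j$ is odd}.
\end{array}
$$

Thus $v_j,u_j$ is an orthogonal basis of $V$. The map $\Pi_{r_j}$ projects onto $u_j$, and $P_j=I-\Pi_{r_j}$ projects onto $v_j$. Direct calculation gives

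$$
2v_{j+1}=-(v_j+u_j),\qquad 2P_{j+1}v_j=-v_{j+1},\qquad 2P_{j+1}u_j=-3v_{j+1}. \tag{4.1}
$$

Put $\eta=1/100$ and $\Lambda=10^4(d+1)$. For $r=1,2,3$, let $G^r$ be the symmetric tridiagonal matrix, indexed by $0,\dots,d$, with

$$
G^r_{j,j}=\tfrac29-\tfrac1{12}\delta_{r,r_j},\qquad G^r_{j-1,j}=2\eta\,\delta_{r,r_j}.
$$

It is positive definite by diagonal dominance. Let $S^r$ be its symmetric square root, whose entries are at most $1$ in absolute value.

We take two kinds of samples, with features in $(\mathbb R^{d+1})^4$ and arbitrary labels.

- *Level $j$*, for $0\le j\le d$, has the feature $(\sqrt{5/12}\,e_j,\ S^1e_j,\ S^2e_j,\ S^3e_j)$. Its point $z_j^*$ has mass $1/2$ on each class of $\{1,2,3\}\setminus\{r_j\}$. We set $T_0=\{2,3\}$ and $T_j=\{1,2,3\}$ for $j\ge1$.
- The *auxiliary sample $(r,t)$*, for $1\le r\le3$ and $0\le t\le d$, has $\Lambda e_t$ in the component where $S^r$ appears and zero elsewhere. Its set $T$ is $\{1,2,3\}\setminus\{r\}$, and its point $z^*$ has mass $1/2$ on each of these two classes.

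These features are linearly independent. On the levels, the kernel matrix is tridiagonal with $K_{j,j}=1$ and $K_{j-1,j}=2\eta$. Complete the problem by Lemma 4.1. Its degenerate samples are exactly the levels $1,\dots,d$.

Write $w_i=z_i-z_i^*$ and $g_i=\sum_{i'}K_{i,i'}w_{i'}$, so that $F_i=F_i^*-g_i$. Choose $\tilde h\in(0,\bar h]$ so small that $h\le\tilde h$ implies

$$
\|w_i\|_\infty\le1/6\quad\text{and}\quad\|g_i\|_\infty\le1/6\qquad\forall i. \tag{4.2}
$$

We will start at a point where $h\le\tilde h$ and all samples are clean. By Lemma 3.5(a), all iterates keep these properties, and

$$
\gamma_i=\sum_{r\in T_i}z_{i,r}\big(g_{i,r}-\min_{s\in T_i}g_{i,s}\big). \tag{4.3}
$$

The samples added by Lemma 4.1 have $w_i=0$ and gap zero, so they are never selected. All $w_i$ and $g_i$ lie in $V$.

We next eliminate the auxiliary variables from the gradients of the levels. We have

$$
\Pi_rg_{(r,t)}=\Lambda^2w_{(r,t)}+\Lambda\sum_{i=0}^dS^r_{t,i}\Pi_rw_i,\qquad
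g_j=\sum_{i=0}^dK_{j,i}w_i+\Lambda\sum_{r,t}S^r_{t,j}w_{(r,t)}.
$$

Substituting the first identity into the second gives $g_j=\bar g_j+\zeta_j$, where

$$
\bar g_j=\big(\tfrac23I+\tfrac1{12}\Pi_{r_j}\big)w_j+2\eta P_jw_{j-1}+2\eta P_{j+1}w_{j+1},\qquad
\zeta_j=\frac1\Lambda\sum_{r,t}S^r_{t,j}\Pi_rg_{(r,t)}.
$$

Terms with a level index outside $0,\dots,d$ are omitted throughout. By (4.2), both masses of an auxiliary sample are at least $1/3$. So (4.3) gives $\|\Pi_rg_{(r,t)}\|\le3\gamma$, and

$$
\|\zeta_j\|\le9(d+1)\gamma/\Lambda\le10^{-3}\gamma. \tag{4.4}
$$

Write $w_j=a_jv_j+b_ju_j$ and $\bar g_j=p_jv_j+c_ju_j$. At level $0$ we have $a_0=0$, and the $v_0$-component of the gradient affects neither the gap nor the update. We discard that component and set $p_0=0$. By (4.1),

$$
\begin{aligned}
p_j&=\tfrac23a_j-\eta(a_{j-1}+3b_{j-1}+a_{j+1}),&&1\le j\le d,\\
c_j&=\tfrac34b_j-\eta a_{j+1},&&0\le j\le d.
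\end{aligned} \tag{4.5}
$$

Updating an auxiliary sample changes none of these numbers.

The off-diagonal coefficients of (4.5) are nonpositive, and their absolute values sum to at most $5\eta$ in each row. By the Neumann series, the inverse of the system is nonnegative and has $\infty$-norm at most $(\frac23-5\eta)^{-1}<2$. Put $R=\sum_j(p_j+c_j)$. If all $p_j$ and $c_j$ are nonnegative, it follows that

$$
\tfrac32p_j\le a_j\le2R. \tag{4.6}
$$

### 4.3 Lower Bound Proof

We will show that the following conditions hold along the run:

$$
c_j\ge0\ \ (j\ge0),\qquad p_j\ge c_j\ \ (j\ge1),\qquad 0<12R^2\le c_d. \tag{4.7}
$$

Under them, the selection rule essentially sees only the numbers $c_j$. Each update of level $j$, however, passes a fixed fraction of the larger number $p_j$ to the level below.

**Lemma 4.2.** *Suppose that (4.7) holds and level $j$ is selected. Denote the values after the update by a superscript $+$. Then:*

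*(a) $\max_ic_i\le5c_j$.*

*(b) $c_j/5\le c_j^+\le c_j$.*

*(c) If $j\ge1$, then $p_j^+/c_j^+\ge\frac54\,p_j/c_j$ and $c_{j-1}^+\ge\frac\eta2p_j$.*

*(d) For $i\ne j$, neither $p_i$ nor $c_i$ decreases, and $c_i$ is unchanged unless $i=j-1$.*

*(e) $R^+\le R-0.6(p_j+c_j)$, and the first two conditions of (4.7) are preserved.*

*Proof.* For even $j$,

$$
p_jv_j+c_ju_j=(2p_j,\ -p_j-3c_j,\ -p_j+3c_j).
$$

For odd $j$ the first two entries are exchanged. Also $z_{j,r_j}=2a_j$. For any level $i$, the right side of (4.3) with $\bar g_i$ in place of $g_i$ therefore equals

$$
6a_i(p_i+c_i)+6z_{i,3}c_i.
$$

The first term lies in $[0,c_d]$ by (4.6) and (4.7), and $6z_{i,3}\in[2,4]$ by (4.2). Restoring $\zeta_i$ changes the gap by at most $2\|\zeta_i\|$. Hence

$$
2c_i-0.002\gamma\le\gamma_i\le4c_i+c_d+0.002\gamma.
$$

The lower bound gives $\max_ic_i\le0.501\gamma$. Since $\gamma_j=\gamma$, the upper bound then gives $\gamma\le9c_j$. This proves (a).

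Let $\tilde p,\tilde c$ be the coordinates of $g_j$ in the basis $v_j,u_j$, with $\tilde p$ replaced by $0$ if $j=0$. By (4.4), $\|\zeta_j\|\le c_j/100$. Thus

$$
0.99p_j\le\tilde p\le1.01p_j,\qquad 0.99c_j\le\tilde c\le1.01c_j.
$$

The updated sample is clean, so it lies in the face of the simplex given by $T_j$. Since $K_{j,j}=1$, the minimizer of $f$ on the affine hull of this face has $a_j^+=a_j-\tilde p$ and $b_j^+=b_j-\tilde c$. This point is feasible: $a_j^+\ge0$ by (4.6), and the other two masses stay positive by (4.2). It is therefore the update.

By (4.5),

$$
c_j^+=c_j-\tfrac34\tilde c\in[0.24c_j,\ 0.26c_j],\qquad p_j^+=p_j-\tfrac23\tilde p\ge0.326p_j.
$$

The only other changes are the following increases:

- $c_{j-1}$ gains $\eta\tilde p$ if $j\ge1$;
- $p_{j-1}$ gains $\eta\tilde p$ if $j\ge2$;
- $p_{j+1}$ gains $\eta(\tilde p+3\tilde c)$ if $j<d$.

These formulas give (b), (c), (d) and the first two conditions of (4.7). Finally,

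$$
R-R^+\ge(\tfrac23-3\eta)(\tilde p+\tilde c)\ge0.6(p_j+c_j). \qquad\square
$$

We now choose the starting point. Put $Q=6(2/\eta)^d$ and take $0<\delta\le1/(300Q)$. Set $c_d=\delta/Q$, set $p_d=\delta$ if $d\ge1$, and let all other $p_j,c_j$ be zero. Determine the level variables from (4.5), and put $w_i=0$ for all other samples. By (4.6), $a_j\ge0$. So for small $\delta$ this point is feasible, all samples are clean, and $h\le\tilde h$. Fix such a $\delta$.

**Lemma 4.3.** *From this starting point the run is infinite, and (4.7) holds at every iterate.*

*Proof.* Condition (4.7) holds initially. Suppose that it has held so far, so that Lemma 4.2 applies to all level updates up to and including the next iteration. It remains to check the last condition after that iteration.

We claim that every level below $d$ is selected between two consecutive selections of level $d$. Assume $d\ge1$. By Lemma 4.2(c) and (d), the ratio $p_d/c_d$ never falls below $Q$. Let $p,c$ be the values of $p_d,c_d$ just before the first of the two selections. Then

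$$
(\eta/2)^ip\ge6c\quad\text{for }1\le i\le d,
$$

and $c_d\le c$ from then on. After that selection, $c_{d-1}\ge(\eta/2)p\ge 6c$. By (a) and (d), level $d$ cannot be selected again before level $d-1$ is. If $d\ge2$, the first selection of level $d-1$ makes $c_{d-2}\ge(\eta/2)^2p\ge6c$, because $p_{d-1}\ge c_{d-1}$. Continuing downwards proves the claim.

Consider the period from just before one selection of level $d$ to just before the next. When level $j$ is first selected in this period, $p_j+c_j$ is at least its value at the start of the period. By (e), the period multiplies $R$ by at most $0.4$.

Initially $R\le2\delta$, and $R$ never increases. So whenever level $d$ has been selected exactly $t$ times,

$$
R\le5\delta\,(0.4)^t,\qquad c_d\ge5^{-t}\delta/Q. \tag{4.8}
$$

Hence $12R^2\le300\delta^2(0.16)^t\le c_d$. Also $c_d>0$, so the iterate is not optimal. □

Put $\tau_j=\max_{i>j}c_i$ for $j<d$, and $\tau_d=0$. Since $(5/4)^8>5$, there is $t_0\ge8$ such that

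$$
\tfrac\eta2(5/4)^{t-1}>5^{\lfloor t/8\rfloor}\quad\forall t\ge t_0.
$$

Define

$$
N_0(n)=n,\qquad N_j(n)=\sum_{t=t_0}^{n-1}N_{j-1}(\lfloor t/8\rfloor).
$$

By induction on $j$, $N_j(n)=\Omega(n^{j+1})$ as $n\to\infty$.

**Lemma 4.4.** *Let $n\ge1$, and suppose that $c_j>5^n\tau_j$ at some iterate. From that iterate up to and including the $n$th subsequent selection of level $j$, there are at least $N_j(n)$ iterations. None of them selects a level above $j$.*

*Proof.* By Theorem 3.6, $c_j\to0$. The number $c_j$ decreases only when level $j$ is selected, and it stays positive. So level $j$ is selected infinitely often.

As long as no higher level is selected, $\tau_j$ is constant and $c_j$ changes only at selections of level $j$. After at most $n-1$ such selections we still have $c_j>5\tau_j$, by Lemma 4.2(b). Lemma 4.2(a) then excludes every higher level. This proves the second assertion.

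We prove the count by induction on $j$. It is immediate for $j=0$. Let $j\ge1$ and $t_0\le t\le n-1$. The ratio $p_j/c_j$ starts at $1$ or more and does not decrease between selections of level $j$. Just before the $t$th selection it is therefore at least $(5/4)^{t-1}$. Just after that selection, $\tau_{j-1}=c_j$, and Lemma 4.2(b) and (c) give

$$
c_{j-1}\ge\tfrac\eta2(5/4)^{t-1}c_j>5^{\lfloor t/8\rfloor}\tau_{j-1}.
$$

By the induction hypothesis, at least $N_{j-1}(\lfloor t/8\rfloor)$ iterations pass before level $j$ is selected again. Summing over $t$ completes the proof. □

**Theorem 4.5.** *For every $d\ge0$, $m\ge3$ and $\beta>0$ there are a problem (2.1), with positive definite $K$ and exactly $d$ degenerate samples, a feasible starting point, and constants $C,\mu>0$ with the following property. The basic rule with $n_{\mathcal B}=1$, exact subproblem solutions and any tie-breaking gives*

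$$
\min\{h^{(k)},\ \gamma^{(k)},\ \|\alpha^{(k)}-\alpha^*\|\}\ge\mu\exp\big(-Ck^{1/(d+1)}\big)\quad\forall k.
$$

*Consequently, this run needs $\Theta(\log^{d+1}(1/\epsilon))$ iterations to reach accuracy $\epsilon$ as $\epsilon\to0$.*

*Proof.* Take the problem and starting point constructed above. Suppose that the first $k$ iterations contain $t\ge1$ selections of level $d$. Since $\tau_d=0$, Lemma 4.4 applies at the starting point and gives $k\ge N_d(t)$. Thus $t=O(1+k^{1/(d+1)})$, which also covers $t=0$.

By (4.8), $c_d\ge5^{-t}\delta/Q$. Since $c_d$ is a fixed linear function of $\alpha^{(k)}-\alpha^*$, the bound on the distance follows. The other two bounds follow from $\|\alpha-\alpha^*\|^2\le\kappa h$ and $h\le l\gamma$. Theorem 3.6 supplies the matching upper bound. □

Larger working sets do not remove the effect.

**Corollary 4.6.** *Let $d\ge0$ and $n_{\mathcal B}\ge1$. In each of the following cases, there is a run with exact subproblem solutions, on a problem with positive definite $K$, that needs $\Omega(\log^{d+1}(1/\epsilon))$ iterations:*

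*(a) the practical rule with $n_N=1$, for any $m\ge4$, with exactly $d$ degenerate samples;*

*(b) the basic rule, for any $m\ge3$, with exactly $n_{\mathcal B}d$ degenerate samples.*

*Proof.* (a) Give the label $4$ to all levels and auxiliary samples. They stay clean, so they have $\alpha_{i,y_i}=1$ throughout.

Add $n_{\mathcal B}-1$ samples with $K_{i,i}=\beta$, each with a feature orthogonal to all other features. Start them at $z_i=\bar1/m$. Their gradient blocks equal $-\beta\bar1/m$, so they are optimal and nondegenerate, and they have $0<\alpha_{i,y_i}<1$. Place them in the initial working set together with a sample of largest gap. The practical rule then retains them forever. They never move, and the remaining samples follow a run covered by Theorem 4.5.

(b) Take $n_{\mathcal B}$ mutually orthogonal copies of the problem, with identical starting points. Break ties first by the index within a copy and then by the number of the copy. Every working set consists of all copies of one sample, so each copy follows a run covered by Theorem 4.5. □

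## 5 The Case of Two Classes

The construction of Section 4 uses two directions within one block. With two classes a block has only one direction, and the assumption $m\ge3$ in Theorem 4.5 cannot be dropped.

**Theorem 5.1.** *Let $m=2$ and let $K$ be positive semidefinite. Every run of the basic rule with $n_{\mathcal B}=1$ and exact subproblem solutions reaches $h^{(k)}<\epsilon$ in $O(\log^2(1/\epsilon))$ iterations, whatever the value of $d$. The constant may depend on the run.*

*Proof.* We may assume that the run is infinite. Each subproblem is either strictly convex, or linear and nonconstant on a segment. Its solution is unique, so (3.1) holds and $\alpha^{(k)}\to\bar\alpha$. After discarding finitely many iterations, there is $\sigma>0$ such that $z_{i,r}^{(k)}\ge\sigma$ whenever $\bar z_{i,r}>0$.

Iteration $k$ selects a sample $i$ and takes mass from the class $r$ with the smaller value of $F_{i,r}^{(k)}$. With $\rho=|F^{(k)}_{i,1}-F^{(k)}_{i,2}|$, we have $\gamma^{(k)}=z^{(k)}_{i,r}\rho$. Moving mass $t$ lowers $f$ by $t\rho-K_{i,i}t^2$. The choice $t=\min\{z^{(k)}_{i,r},\rho/(2M)\}$ gives

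$$
\Delta_k\ge\min\{\gamma^{(k)}/2,\ \rho^2/(4M)\}.
$$

Call the iteration *draining* if $\bar z_{i,r}=0$. In that case $z^{(k)}_{i,r}\le A\sqrt{\omega h^{(k)}}$ by (3.3). Since $\gamma^{(k)}\ge h^{(k)}/l$, we get $\rho^2\ge h^{(k)}/(l^2A^2\omega)$. A draining iteration therefore removes a fixed fraction of $h$, and only $O(\log(1/\epsilon))$ of them occur while $h\ge\epsilon$.

Now let $[a,b)$ be an interval without draining iterations, on which $h\ge\epsilon$. For $k\in[a,b)$, convexity gives

$$
f^{(k)}-f^{(b)}\le\sum_{i,r}\big(\max_sF^{(k)}_{i,s}-F^{(k)}_{i,r}\big)\big(z^{(k)}_{i,r}-z^{(b)}_{i,r}\big).
$$

A term can be positive only if its entry loses mass during the interval. Then $\bar z_{i,r}>0$, so the first factor is at most $\gamma^{(k)}/\sigma$. By (3.4),

$$
f^{(k)}-f^{(b)}\le\frac{\gamma^{(k)}}{\sigma}\sqrt{2l}\,A\sqrt{\omega(f^{(k)}-f^{(b)})}.
$$

Together with (2.4), this gives $f^{(k)}-f^{(b)}\le C\Delta_k$, with $C$ independent of the interval. So $f^{(k)}-f^{(b)}$ decreases geometrically on $[a,b)$. It starts at $M$ or less and is still at least $\epsilon^2/(4Ml^2)$ at $k=b-1$. Hence $b-a=O(\log(1/\epsilon))$.

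The draining iterations leave $O(\log(1/\epsilon))$ such intervals, which proves the theorem. □

## 6 Conclusions

The global convergence theorem of Niu and Yuan has been strengthened to an iteration bound of $O(\log^{d+1}(1/\epsilon))$ under the same assumptions. The whole sequence converges if the solver returns the nearest subproblem solution. The exponent $d+1$ is exact for the basic rule with $n_{\mathcal B}=1$ and $m\ge3$. It is also exact for the practical rule with $n_N=1$, $m\ge4$ and any $n_{\mathcal B}$.

These results describe the dependence on $\epsilon$ for a fixed problem. Our constants involve Hoffman bounds and grow quickly with $l$, so the $O(1/\epsilon)$ estimates may be more informative at low accuracy. The slow runs start from a chosen feasible point, and we have not shown that they occur from $\alpha^{(0)}=0$. For the basic rule with $n_{\mathcal B}\ge2$ and $m\ge3$, the worst exponent over problems with at most $d$ degenerate samples lies between $\lfloor d/n_{\mathcal B}\rfloor+1$ and $d+1$. Its exact value remains open.
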